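\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{Square roots of graph cuts and their application\\ in constrained fractional set programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many clustering tasks ask for the minimum of a ratio of set functions under hard seed and volume constraints. Tight continuous relaxations produce feasible sets, but give no bound on the distance to the optimum. When the numerator is a general symmetric submodular function on $n$ elements, known approximation algorithms either violate the constraints or lose a factor of order $n$. We prove that \emph{every} symmetric submodular function agrees on all sets, up to a factor $O(\sqrt n\log^9 n)$, with the square root of the cut function of a graph on the same ground set. The graph is constructed deterministically, in polynomial time, from function values alone. As a consequence, a large class of fractional set programs, including submodular minimum bisection, can be approximated within $\widetilde O(\sqrt n)$ with all constraints satisfied \emph{exactly}. Both results are optimal up to logarithmic factors.
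\end{abstract}

\section{Introduction}

A cluster is usually judged by a ratio, namely the cost of separating it from the remaining data divided by a measure of its size. Prior knowledge enters through constraints. The cluster may have to contain given seeds, keep certain pairs together or apart, or have a prescribed volume. B\"uhler, Rangapuram, Setzer and Hein \cite{BRSH} showed that every such \emph{constrained fractional set program} is equivalent to a continuous problem. Their descent method, a variant of the RatioDCA \cite{HS}, returns a feasible set which is at least as good as a feasible starting set. Methods of this type have since been refined \cite{JSH,SY} and extended to hypergraphs \cite{HSJR}. These results leave open how close to the optimum an efficient method can get when it has to respect the constraints.

If the separation cost is a graph cut, tree decompositions give a logarithmic factor \cite{Rae}. The appeal of the framework, however, is that it also accommodates costs such as hypergraph cuts, mutual information and matroid connectivity. All of these are symmetric submodular functions. For this class, Svitkina and Fleischer \cite{SF} approximate the unconstrained sparsest cut within $O(\sqrt{n/\log n})$ and prove that polynomially many function evaluations cannot give more. They reach the same factor for balanced cuts, but only by relaxing the balance constraint. For exact constraints, even for $|C|=n/2$, the best general guarantee we are aware of is the factor $n-1$ obtained from a Gomory--Hu tree.

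In this paper we close this gap up to logarithmic factors. The reason is a structural result which does not involve the constraints at all. For every symmetric submodular function $F$ we construct a graph $W$ with
\[
 \sqrt{\cut_W(S)}\;\le\;F(S)\;\le\;\widetilde O(\sqrt n)\,\sqrt{\cut_W(S)}
 \qquad\text{for all } S,
\]
where $\widetilde O$ hides powers of $\log n$. Once $W$ is known, the constraints can be handled by graph algorithms.

\section{Fractional set programs with submodular numerators}\label{sec:problems}

Let $V$ be a set of $n$ elements and write $\overline S=V\setminus S$. A \emph{graph} is a vector $W$ of non-negative weights on the pairs of $V$. Its total weight is $|W|$, and $\cut_W(S)$ is the weight of the pairs with exactly one element in $S$. For $g\in\mathbb Z^V$ we put $\vol_g(C)=\sum_{v\in C}g_v$.

A set function $F$ is \emph{submodular} if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$, and \emph{symmetric} if $F(S)=F(\overline S)$ for all $S$. All submodular functions in this paper vanish on the empty set and are given by an oracle returning rational values. They can be minimized in polynomial time \cite{GLS}.

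\paragraph{Constrained balanced cuts.}
We consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
 \min_{C\subset V}\quad&\widehat R(C)/\widehat S(C)\\
 \text{subject to:}\quad&C\text{ satisfies given link constraints},\\
 &\big(\vol_{g_1}(C),\dots,\vol_{g_k}(C)\big)\in\Omega .
\end{aligned}
\end{equation}
A \emph{link constraint} puts an element inside $C$ (a seed) or outside $C$, or it puts two elements on the same side (must-link) or on different sides (cannot-link). Any number of them is allowed. The number $k$ of volumes is fixed, and the $g_i$ have integer entries of polynomially bounded absolute value. The set $\Omega\subset\mathbb Z^k$ is arbitrary, so upper bounds, lower bounds and equalities are all included. A ratio with denominator zero counts as $+\infty$.

We assume that $\widehat R$ is submodular and \emph{posimodular}, that is,
\[
 \widehat R(A)+\widehat R(B)\ge\widehat R(A\setminus B)+\widehat R(B\setminus A).
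\]
This holds for symmetric submodular functions, for non-decreasing submodular functions, and for their sums. Typical denominators are $\vol_g(C)\vol_g(\overline C)$ and $\min\{\vol_g(C),\vol_g(\overline C)\}$. The choice $\widehat S=1$ with the constraint $|C|=n/2$ is submodular minimum bisection. For the special case of hypergraph cuts, R\"acke, Schwartz and Stotz \cite{RSS} approximate bisection within $\widetilde O(\sqrt n)$. Their algorithm uses a polylogarithmic approximation of the sparsest cut, which does not exist for general submodular functions \cite{SF}.

\paragraph{Approximating a set function on all sets.}
Goemans, Harvey, Iwata and Mirrokni \cite{GHIM} approximate every non-decreasing submodular function within $O(\sqrt n\log n)$ by the square root of a volume, in polynomial time. Two results are known for symmetric functions. Balcan, Harvey and Iwata \cite{BHI} use John's theorem to show that the square root of some positive semidefinite quadratic form is a $\sqrt n$-approximation. This does not construct the form from a value oracle, and a general quadratic form does not lend itself to constrained minimization over sets. Devanur, Dughmi, Schwartz, Sharma and Singh \cite{DDSSS} show that graph cuts approximate within $n-1$, and that a linear factor is necessary for graph cuts.

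\paragraph{Contributions of this paper.}
We show that, at a polylogarithmic loss, the quadratic form can be chosen to be a \textbf{graph Laplacian} and can be \textbf{computed in polynomial time} (Theorem~\ref{thm:main}). This gives an $\widetilde O(\sqrt n)$-approximation of \eqref{eq:problem} with \textbf{no violation of the constraints} in two settings. In the first, $\widehat S$ is an arbitrary function of the volumes (Theorem~\ref{thm:volume}). In the second, there are only link constraints and $\widehat S$ is an arbitrary symmetric submodular function (Theorem~\ref{thm:general}). Section~\ref{sec:opt} shows that the order $\sqrt n$ cannot be improved, and that the square root is the only power of a graph cut which attains it. We have not tried to optimize the logarithmic factors or the running time.

\section{Approximation of symmetric submodular functions by graph cuts}\label{sec:structure}

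In this section and the next, $F$ is symmetric and submodular. Then $F\ge0$, and both $F(A\cup B)$ and $F(A\cap B)$ are at most $F(A)+F(B)$. The \emph{connectivity} of disjoint sets $A,B$ is
\[
 \kappa(A,B)=\min\{F(X)\mid A\subset X\subset\overline B\}.
\]
For fixed $B$, the function $A\mapsto\kappa(A,B)$ is non-decreasing. It is also submodular, as one sees by taking the union and the intersection of two minimizers. We use the following form of the Gomory--Hu theorem \cite{GH,GR,Que}.

\begin{proposition}\label{prop:gh}
One can compute in polynomial time a tree on $V$ with the following property. Give each edge $e$ the value $F(V_e)$, where $V_e$ is one of the two components left by deleting $e$. Then $\kappa(\{u\},\{v\})$ is the smallest value on the path from $u$ to $v$.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm which, given a symmetric submodular function $F$, computes a graph $W$ on $V$ such that for all $S\subset V$,
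\[
 \sqrt{\cut_W(S)}\;\le\;F(S)\;\le\;O(\sqrt n\log^9n)\,\sqrt{\cut_W(S)} .
\]
\end{theorem}

We write $L=\lceil\log_2n\rceil+2$. We may assume that $n$ exceeds a suitable constant, since dummy elements on which $F$ does not depend will be isolated in $W$.

\begin{definition}
A graph $D$ is \emph{admissible} if $\cut_D(S)\le F(S)^2$ for all $S\subset V$.
\end{definition}

Admissible graphs form a convex set, and we will obtain $W$ by averaging many of them. The proof needs five lemmas. The first is our tool for bounding $F$ from above. A set \emph{separates} two elements if it contains exactly one of them.

\begin{lemma}\label{lem:boolean}
If every pair $u\in S$, $v\notin S$ is separated by one of the sets $Y_1,\dots,Y_m$, then $F(S)\le\sum_iF(Y_i)$.
\end{lemma}
\begin{proof}
For $Y\subset V$ define
\[
 F^Y(X)=\tfrac12\big[F(X\cap Y)+F(X\cup Y)+F(X\cap\overline Y)+F(X\cup\overline Y)\big]-F(Y).
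\]
This function is symmetric and submodular, with $F^Y(\emptyset)=F^Y(Y)=0$. Submodularity applied to $X,Y$ and to $X,\overline Y$ gives $F^Y\le F$. The two intersection terms sum to at least $F(X)$, and so do the two union terms. Hence $F^Y\ge F-F(Y)$.

Apply this operation successively for $Y_1,\dots,Y_m$. The result is a symmetric submodular function $F'\ge F-\sum_iF(Y_i)$ which vanishes on every $Y_i$. The sets on which $F'$ vanishes are closed under union, intersection and complement. By assumption $S$ is obtained from the $Y_i$ by these operations, so $F'(S)=0$.
\end{proof}

\paragraph{Admissible graphs from connectivity.}
Two small sets which are well connected carry an admissible graph of large weight. The proof combines tests with signed demands, as used in \cite{SF}, with the charging argument of expander decompositions \cite{KVV}.

\begin{lemma}\label{lem:pairs}
Let $\kappa(A,B)\ge1$ and $m=|A|+|B|$. One can compute in polynomial time an admissible graph $D$, supported on pairs between $A$ and $B$, with $1/(288\,mL^2)\le|D|\le1$.
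\end{lemma}
\begin{proof}
\emph{Tokens.} Let $h$ be non-decreasing and submodular. Its successive increments along any ordering of the ground set form a vector $a\ge0$ with $a(X)\le h(X)$ for all $X$, and equality holds for the whole ground set.

Applied to $A'\mapsto\min\{1,\kappa(A',B)\}$, this gives weights $a$ on $A$ with $a(A)=1$ and $F(X)+a(A\setminus X)\ge1$ for all $X\subset\overline B$. Next consider, for $B'\subset B$,
\[
 h(B')=\min\{F(X)+a(A\setminus X)\mid X\cap B'=\emptyset\}.
\]
This function is non-decreasing and submodular, with $h(\emptyset)=0$ and $h(B)=1$. It gives weights $a$ on $B$ with $a(B)=1$ and $F(X)+a(A\setminus X)\ge a(B\setminus X)$ for all $X$.

Place $\lceil m\,a_v\rceil$ tokens on each $v\in A\cup B$, and let $t(X)$ count the tokens in $X$. There are at most $3m$ tokens, and
\begin{equation}\label{eq:tokens}
 F(X)+\frac{t(A\setminus X)+t(B\cap X)}{m}\ge1\qquad\text{for all }X\subset V.
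\end{equation}

\emph{Ordered partitions.} For an ordered partition $\cP=(C_1,\dots,C_r)$ of $V$ put $Z_i=C_1\cup\dots\cup C_{i-1}$, and let $f_i(X)=F(Z_i\cup X)-F(Z_i)$ for $X\subset C_i$. Define
\[
 F_{\cP}(S)=\tfrac12\sum_i\big[f_i(S\cap C_i)+f_i(C_i\setminus S)-f_i(C_i)\big].
\]
This function is symmetric and submodular, vanishes on unions of parts, and satisfies $F_{\cP}(S)=\sum_iF_{\cP}(S\cap C_i)$. For the trivial partition it equals $F$.

Since $f_i(S\cap C_i)\le F(S\cap Z_{i+1})-F(S\cap Z_i)$, we have $\sum_if_i(S\cap C_i)\le F(S)$. The same holds for $\overline S$, and $\sum_if_i(C_i)=0$. Hence $F_{\cP}\le F$.

Suppose that we replace $C_i$ by the consecutive parts $X$ and $C_i\setminus X$. For $T\subset C_i$, the term $f_i(T)$ then becomes $f_i(T\cap X)+f_i(T\cup X)-f_i(X)$. By submodularity it decreases by at most
\[
 f_i(T\setminus X)-f_i(T\cup X)+f_i(X)\;\le\;f_i(C_i\setminus X)-f_i(C_i)+f_i(X)\;=\;2F_{\cP}(X).
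\]
So this split lowers every value of $F_{\cP}$ by at most $2F_{\cP}(X)$.

\emph{The procedure.} Put $\eta=1/(12mL)$ and start with the trivial partition. Within each part, match as many tokens of $A$ with tokens of $B$ as possible. Let $(u_1,v_1),\dots,(u_q,v_q)$ be the locations of the matched tokens. Take the first $q$ columns of a Hadamard matrix of order at most $2q$. For each row $\sigma\in\{\pm1\}^q$, test by submodular minimization whether
\begin{equation}\label{eq:test}
 \eta\sum_{j=1}^q\sigma_j\big(\ones_S(u_j)-\ones_S(v_j)\big)\le F_{\cP}(S)\qquad\text{for all }S.
\end{equation}
Both sides are additive over the parts. Thus, if a test fails, it fails for a subset $X$ of a single part $C_i$, and then
\[
 0\le F_{\cP}(X)<\eta\min\{t(X),t(C_i\setminus X)\}.
\]
In this case we split $C_i$ along $X$, match again and repeat.

There are at most $n-1$ splits. Each token lies on the side with fewer tokens at most $\log_2(3m)\le L$ times. Hence at all times
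\[
 F_{\cP}\ge F-2\eta\cdot3mL=F-\tfrac12 .
\]
Let $X$ be the union of the parts which contain at least as many tokens of $A$ as of $B$. Then $F(X)\le\frac12$ and $t(A\setminus X)+t(B\cap X)=q$. By \eqref{eq:tokens}, $q\ge m/2$.

At termination, \eqref{eq:test} holds for both $S$ and $\overline S$. So its left side is at most $F(S)$ in absolute value. We square and average over the rows. As the columns are orthogonal,
\[
 \eta^2\sum_{j=1}^q\big(\ones_S(u_j)-\ones_S(v_j)\big)^2\le F(S)^2 .
\]
Thus the graph $D$ which receives weight $\eta^2$ from each matched pair is admissible. Its total weight is $\eta^2q$, where $m/2\le q\le3m$.
\end{proof}

Lemma~\ref{lem:pairs} is weak when one of the two sets is large. The next lemma shows that \emph{both} sets can be made small if many disjoint sets are well connected to the same target.

\begin{lemma}\label{lem:small}
Let $N\ge1$, and let $M_1,\dots,M_N,B$ be pairwise disjoint with $\kappa(M_i,B)\ge1$ for all $i$. One can find in polynomial time an index $i$ and a set $B'$, which is either a subset of $B$ or one of the other sets $M_j$, such that
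\[
 \kappa(M_i,B')\ge\tfrac13\qquad\text{and}\qquad|M_i|+|B'|\le6n/N .
\]
\end{lemma}
\begin{proof}
Keep only the sets with $|M_i|\le2n/N$. Their number $N'$ is at least $N/2$. If two of them have connectivity at least $\frac13$, we are done.

Otherwise contract each of them to a single element and compute the tree of Proposition~\ref{prop:gh}. As long as two contracted sets lie in the same component, delete an edge of value less than $\frac13$ on the path between them. After $N'-1$ deletions, $V$ is partitioned into $N'$ sets $X_i\supset M_i$.

Let $\delta_i$ be the number of deleted edges at $X_i$. The average of $\delta_i+N'|X_i|/n$ is less than $3$. So for some $i$ we have $\delta_i\le2$ and $|X_i|\le6n/N$. The complement of $X_i$ is the union of the far sides of these $\delta_i$ edges, so $F(X_i)\le\frac23$.

Put $B'=B\cap X_i$ and let $Y$ attain $\kappa(M_i,B')$. Then $Y\cap X_i$ contains $M_i$ and avoids $B$. Hence $1\le F(Y\cap X_i)\le F(Y)+\frac23$. The size bound follows from $M_i\cup B'\subset X_i$.
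\end{proof}

\paragraph{Packing and covering.}
If only few disjoint well-connected sets can be found, we need a certificate that all well-connected sets can be hit cheaply.

\begin{lemma}\label{lem:greedy}
Let $h$ be non-decreasing and submodular on a set $\cK$ with $|\cK|\le n$. One can compute in polynomial time disjoint sets $G_1,\dots,G_N\subset\cK$ with $h(G_t)\ge1$, where $N\ge0$, and weights $w\ge0$ with $w(\cK)\le5N$, such that
\[
 w(J)<1\quad\Longrightarrow\quad h(J)\le L .
\]
\end{lemma}
\begin{proof}
While the set of unused elements has value at least $1$, form the next set $G_t$ greedily. That is, start from the empty set and add an unused element of largest marginal value until $h(G_t)\ge1$. Say that $G_t$ has class $a$ if $2^a\le|G_t|<2^{a+1}$. Give its last element weight $1$ and its other elements weight $2^{1-a}$. Elements which remain unused get weight $0$. Then $w(G_t)\le5$.

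Let $w(J)<1$, so that $J$ contains no last element. Fix a non-empty class $a\ge1$, and let $J_a$ be the part of $J$ lying in sets of this class. Let $G^-$ be the earliest set of the class without its last element, so that $h(G^-)<1$. Greedy increments do not increase. Therefore the last increment within $G^-$ is less than $1/|G^-|\le2^{1-a}$.

Every element of $J_a\setminus G^-$ was available at that step. So its marginal value with respect to $G^-$ is at most $2^{1-a}$, and we obtain $h(J_a)\le1+w(J_a)$. There are at most $\log_2n$ such classes, and the unused elements together have value less than $1$. By subadditivity, $h(J)\le\log_2n+w(J)+1\le L$.
\end{proof}

The last ingredient is the standard network decomposition \cite{AP,LS}. We include its short proof.

\begin{lemma}\label{lem:clusters}
Given a metric on $V$ and $r>0$, one can partition $V$ in polynomial time into clusters and color them with at most $L$ colors as follows. Each cluster lies within distance $Lr$ of one of its points, called its center. Distinct clusters of the same color are at distance greater than $r$.
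\end{lemma}
\begin{proof}
To form one color class, declare all unclustered points available. Pick an available point, and let $b_i$ be the number of available points within distance $ir$ of it. There is an integer $0\le i\le\log_2n$ with $b_{i+1}\le2b_i$. Make the $b_i$ points a cluster, make all $b_{i+1}$ points unavailable, and repeat. Each color clusters at least half of the remaining points.
\end{proof}

\paragraph{A certificate for given lengths.}
We now combine the lemmas. For any lengths on the pairs, we construct a graph $y$ whose cut is large whenever $F$ is large. At the same time we construct an admissible graph whose total length is at least a $1/\widetilde O(n)$ fraction of that of $y$.

\begin{proposition}\label{prop:lengths}
There are numbers $\Gamma=O(L^4)$ and $\gamma=\Theta(1/(nL^9))$, depending only on $n$, with the following property. Let $z$ assign positive lengths to the pairs of $V$, with $\max z/\min z\le n^8$. One can compute in polynomial time an admissible graph $D$ and a graph $y$ such that all entries of $D$ and of $\gamma y$ lie in $[0,1]$, and
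\begin{itemize}
\item[(i)] $\cut_y(S)\ge1$ for every $S$ with $F(S)>\Gamma$,
\item[(ii)] $\inner{D,z}\ge\gamma\inner{y,z}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $d$ be the shortest-path metric of $z$, and let $d_{\min}$ be its smallest positive distance. Put $r_0=d_{\min}/(4L)$ and $r_{j+1}=8Lr_j$. Call level $j$ \emph{relevant} if $3Lr_j$ is less than the diameter. There are $O(L)$ relevant levels.

Apply Lemma~\ref{lem:clusters} with $r=r_j$ on all relevant levels and on the next two. Write $K_j(u)$ for the cluster of $u$ on level $j$, and $c_j(u)$ for its center. The clusters on level $0$ are singletons.

\emph{Parents.} Let $K$ be a cluster with center $c$ on a relevant level $j$. Its \emph{parents} are the centers of the clusters on the levels $i\in\{j+1,j+2\}$ which contain a point within distance $r_i/2$ of $c$. On each of the two levels, at most one cluster of each color does so. Hence $K$ has at most $2L$ parents, all within distance $O(L^3)r_j$ of $c$.

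\emph{Groups.} On each relevant level, number the clusters by distinct strings of $L$ bits. A \emph{group} $\tau$ is specified by a relevant level $j$, a color, a bit position and a bit value. Let $\cK_\tau$ consist of the clusters of this level and color whose number has this value in this position. Put $r_\tau=r_j$ and
\[
 B_\tau=\{v\mid d(v,K)>r_\tau/2\text{ for all }K\in\cK_\tau\}.
\]
There are $O(L^3)$ groups. We fix $\Gamma=O(L^4)$ to be at least $L$ times their number. The groups have the following property.
\begin{quote}
$(*)$ If $K$ is a cluster on a relevant level $j$ and $d(v,K)>r_j/2$, then $K\in\cK_\tau$ and $v\in B_\tau$ for some group $\tau$.
\end{quote}
Indeed, $v$ is within distance $r_j/2$ of at most one cluster $K'$ with the level and color of $K$. We choose a bit in which $K$ differs from $K'$, or any bit if there is no such $K'$.

For each group, apply Lemma~\ref{lem:greedy} to the function
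\[
 h_\tau(J)=\kappa\Big(\bigcup_{K\in J}K,\;B_\tau\Big),\qquad J\subset\cK_\tau .
\]
This gives $N_\tau$ disjoint families of clusters and weights $w_\tau$.

\emph{The graph $y$.} For every group $\tau$, every $K\in\cK_\tau$ and every parent $p$ of $K$, add weight $w_\tau(K)$ to all pairs on a shortest path from the center of $K$ to $p$. Every entry of the resulting graph $y$ is $O(nL^4)$, and
\begin{equation}\label{eq:ylength}
 \inner{y,z}\le\sum_\tau5N_\tau\cdot2L\cdot O(L^3)\,r_\tau\le O(L^7)\max_\tau N_\tau r_\tau .
\end{equation}

\emph{Proof of (i).} Let $\cut_y(S)<1$. Call a cluster on a relevant level \emph{active} if $S$ separates its center from one of its parents. Let $J_\tau$ be the set of active clusters in $\cK_\tau$. For each of them, $S$ cuts one of its paths. Thus $w_\tau(J_\tau)\le\cut_y(S)<1$, and so $h_\tau(J_\tau)\le L$. Let $Y_\tau$ attain this connectivity. Then $F(Y_\tau)\le L$, and $Y_\tau$ contains all clusters of $J_\tau$ and avoids $B_\tau$.

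We claim that every pair $u\in S$, $v\notin S$ is separated by some $Y_\tau$. Let $j\ge0$ be the largest level with $d(u,v)>3Lr_j$. Suppose that none of the clusters $K_i(u),K_i(v)$ with $i\le j$ is active.

Since $d(c_i(u),u)\le Lr_i\le r_{i+1}/2$, the point $c_{i+1}(u)$ is a parent of $K_i(u)$. The same holds for $v$. Starting from $c_0(u)=u$ and $c_0(v)=v$, we obtain $c_j(u)\in S$ and $c_j(v)\notin S$. The distance from either of these centers to $u$ is at most
\[
 Lr_j+3Lr_{j+1}\le r_{j+2}/2 .
\]
So $c_{j+2}(u)$ is a parent of both $K_j(u)$ and $K_j(v)$. One of the two clusters is therefore active, a contradiction.

Hence, after possibly exchanging the names of $u$ and $v$, some $K_i(u)$ with $i\le j$ is active. We have $d(v,K_i(u))\ge d(u,v)-2Lr_i>r_i/2$. By $(*)$, some $Y_\tau$ contains $u$ but not $v$. This proves the claim, and Lemma~\ref{lem:boolean} gives $F(S)\le\sum_\tau F(Y_\tau)\le\Gamma$.

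\emph{Proof of (ii).} If all $N_\tau$ vanish, then $y=0$ and we take $D=0$. Otherwise choose $\tau$ maximizing $N_\tau r_\tau$. Let $M_1,\dots,M_{N_\tau}$ be the unions of the families from Lemma~\ref{lem:greedy}. They satisfy $\kappa(M_i,B_\tau)\ge1$, and they are at distance greater than $r_\tau/2$ from each other and from $B_\tau$.

Lemma~\ref{lem:small} yields two sets at distance greater than $r_\tau/2$, with connectivity at least $\frac13$ and total size at most $6n/N_\tau$. Apply Lemma~\ref{lem:pairs} to these sets and the function $3F$, and divide the resulting graph by $9$. This gives an admissible graph $D$ with $|D|\le1$. As $z\ge d$,
\[
 \inner{D,z}\ge|D|\,\frac{r_\tau}{2}=\Omega\Big(\frac{N_\tau r_\tau}{nL^2}\Big).
\]
Together with \eqref{eq:ylength}, this proves (ii) for $\gamma=c/(nL^9)$ with a small absolute constant $c>0$. For small $c$, the entries of $\gamma y$ are at most $1$.
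\end{proof}

\section{Computation of the approximating graph}\label{sec:algorithm}

Proposition~\ref{prop:lengths} compares $D$ and $\gamma y$ only on average with respect to the lengths. Multiplicative weights turn this into a comparison on every pair. The passage from lengths to capacities follows R\"acke \cite{Rae}, see also \cite{AF}. Put $\epsilon=\gamma/(2n^2)$ and $T=\lceil8\epsilon^{-2}\ln n\rceil$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Construction of the graph for one scale}
\begin{enumerate}
\item Let $p^1$ be the uniform distribution on the pairs of $V$.
\item For $t=1,\dots,T$:
 \begin{enumerate}
 \item compute $D^t,y^t$ by Proposition~\ref{prop:lengths} for the lengths $z_e=p^t_e+\epsilon/n^2$;
 \item put $m^t=D^t-\gamma y^t$, and let $p^{t+1}_e$ be proportional to $p^t_e(1-\frac\epsilon2m^t_e)$.
 \end{enumerate}
\item Return $\frac1T\sum_tD^t$, with all entries below $\epsilon$ set to zero.
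\end{enumerate}
\end{minipage}}
\end{center}

For large $n$ the lengths satisfy $\max z/\min z\le n^8$, so the procedure is well defined. It runs in polynomial time.

\begin{proposition}\label{prop:scale}
The returned graph $D$ is admissible and has entries in $\{0\}\cup[\epsilon,1]$. It satisfies $\cut_D(S)\ge\gamma/2$ whenever $F(S)>\Gamma$.
\end{proposition}
\begin{proof}
Only the last statement needs an argument. The entries of $m^t$ lie in $[-1,1]$. So part (ii) of Proposition~\ref{prop:lengths} gives $\inner{m^t,p^t}\ge-\epsilon$. The regret bound for multiplicative weights \cite[Theorem~2.1]{AHK} gives, for every pair $e$,
\[
 \sum_t\inner{m^t,p^t}\le\sum_tm^t_e+\frac{\epsilon T}2+\frac{2\ln(n^2)}{\epsilon}\le\sum_tm^t_e+\epsilon T .
\]
Accounting for the deleted entries, we get $D_e\ge\frac\gamma T\sum_ty^t_e-3\epsilon$. A cut contains at most $n^2/4$ pairs. If $F(S)>\Gamma$, part (i) therefore gives $\cut_D(S)\ge\gamma-\frac34\epsilon n^2\ge\gamma/2$.
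\end{proof}

It remains to combine the scales. The values of $F$ may span an exponential range, so we must check that each set is affected by only few scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the tree of Proposition~\ref{prop:gh}. For $S\ne\emptyset,V$, let $\lambda$ be the largest value of a tree edge cut by $S$. Then $\lambda\le F(S)$. The sets $V_e$ of the edges cut by $S$ separate all pairs $u\in S$, $v\notin S$. So $F(S)\le n\lambda$ by Lemma~\ref{lem:boolean}.

Let $\Sigma$ consist of the integer powers of two which lie in $[\lambda/(2\Gamma),n\lambda/\Gamma]$ for some positive edge value $\lambda$. There are $O(nL)$ of them. For $s\in\Sigma$, let $D_s$ be the graph of Proposition~\ref{prop:scale} for the function $F/s$. Put
\[
 W'=\sum_{s\in\Sigma}s^2D_s .
\]
If $F(S)=0$, admissibility gives $\cut_{W'}(S)=0$. If $F(S)>0$, there is $s\in\Sigma$ with $\Gamma s<F(S)\le2\Gamma s$. Hence
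\[
 \cut_{W'}(S)\ge\frac{\gamma s^2}2\ge\frac{\gamma}{8\Gamma^2}F(S)^2=\Omega\Big(\frac{F(S)^2}{nL^{17}}\Big).
\]

For the upper bound we divide the terms $s^2\cut_{D_s}(S)$ into three ranges. If $s>F(S)/\sqrt\epsilon$, then $\cut_{D_s}(S)<\epsilon$, so the term is zero. If $s<F(S)/n$, the term is at most $s^2n^2$, and these terms sum to $O(F(S)^2)$. There are $O(L)$ remaining terms, each at most $F(S)^2$.

Thus $\cut_{W'}(S)\le c'LF(S)^2$ for an absolute constant $c'$. The graph $W=W'/(c'L)$ satisfies $\cut_W(S)\le F(S)^2\le O(nL^{18})\,\cut_W(S)$.
\end{proof}

\section{Approximation of constrained balanced cut problems}\label{sec:applications}

We return to problem \eqref{eq:problem}, with $\widehat R$ submodular and posimodular.

\begin{theorem}\label{thm:volume}
Let $\widehat S(C)$ be any non-negative function of $\vol_{g_1}(C),\dots,\vol_{g_k}(C)$. If \eqref{eq:problem} is feasible, one can compute in polynomial time a set which satisfies all constraints and whose objective is at most $\widetilde O(\sqrt n)$ times the optimum. In particular, this holds for symmetric submodular minimum bisection with exactly equal sides.
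\end{theorem}

\begin{theorem}\label{thm:general}
The same conclusion holds if $\widehat S$ is an arbitrary symmetric submodular function and \eqref{eq:problem} has only link constraints.
\end{theorem}

The proofs use three known polynomial-time algorithms.
\begin{itemize}
\item[(A)] Given weighted equations $x_u=x_v$ and $x_u\ne x_v$ on $n$ Boolean variables, the minimum weight of violated equations can be approximated within $O(\log n)$ \cite{GVY}.
\item[(B)] For a connected graph with polynomially bounded integer weights, one can compute a weighted rooted tree of height $O(\log n)$ whose leaves are the vertices. For every vertex set $X$, the least weight $\tau(X)$ of a tree cut separating $X$ from the other leaves satisfies $\cut(X)\le\tau(X)\le\widetilde O(1)\cut(X)$ \cite{HHR}. Faster constructions are given in \cite{ADK}.
\item[(C)] A non-negative submodular function can be maximized under a knapsack constraint within a constant factor \cite{LMNS}.
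\end{itemize}

\paragraph{Reduction to a tree.}
Both proofs start in the same way. Add an element $o$, and define $F$ on $V\cup\{o\}$ by $F(S)=\widehat R(S)$ if $o\notin S$ and $F(S)=\widehat R(V\setminus S)$ otherwise. Then $F$ is symmetric. It is also submodular: the inequality for two sets follows from posimodularity of $\widehat R$ if exactly one of them contains $o$, and from submodularity otherwise.

Let $W$ be the graph of Theorem~\ref{thm:main}, and let $C^*$ be an optimal solution. For every $C\subset V$,
\begin{equation}\label{eq:transfer}
 \cut_W(C)\le\widetilde O(1)\cut_W(C^*)\quad\Longrightarrow\quad\widehat R(C)\le\widetilde O(\sqrt n)\,\widehat R(C^*).
\end{equation}

By trying polynomially many values, we may assume that we know $b$ with $b/2\le\cut_W(C^*)\le b$. If $\cut_W(C^*)=0$, we instead take $b>0$ such that $nb$ is below every positive weight. We cap all weights at $nb$ and round them up to positive multiples of $b/n^2$. Below, $\cut$ refers to this rounded graph. We have $\cut(C^*)=O(b)$. For large $n$, a set with $\cut(C)\le\widetilde O(b)$ cuts no capped pair, and so it satisfies the premise of \eqref{eq:transfer}. Instances of bounded size are solved by enumeration.

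A seed is a cannot-link constraint with $o$, and an excluded element is a must-link constraint with $o$. Apply (A) to the rounded graph, giving the link constraints prohibitively large weight. After complementing if necessary, we obtain $C_0\subset V$ which satisfies all link constraints and has $\cut(C_0)\le\widetilde O(b)$.

A set $C\subset V$ satisfies the link constraints if and only if the symmetric difference $X=C\triangle C_0$ separates no linked pair. We contract all linked pairs and apply (B). The set $X^*=C^*\triangle C_0$ has $\cut(X^*)\le\cut(C^*)+\cut(C_0)$. Hence $\tau(X^*)\le b'$ for a known bound $b'=\widetilde O(b)$. Conversely, if $X$ is a set of leaves with $o\notin X$ and $\tau(X)\le b'$, then $C_0\triangle X$ satisfies the link constraints and the premise of \eqref{eq:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
We have $\vol_{g_i}(C_0\triangle X)=\vol_{g_i}(C_0)+\vol_{g_i'}(X)$, where $g_i'$ is $g_i$ with the signs reversed on $C_0$. Run a dynamic program on the tree, keeping the leaf of $o$ outside $X$. For each node, each side for that node and each volume vector of the chosen leaves below it, store a cheapest cut of its subtree. There are polynomially many volume vectors, and the children of a node are merged one at a time.

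This gives, for every attainable volume vector of $C_0\triangle X$, a set $X$ of least $\tau(X)$. Consider the entry for the volume vector of $C^*$. It has $\tau(X)\le b'$. The set $C=C_0\triangle X$ is feasible and has $\widehat S(C)=\widehat S(C^*)$, and \eqref{eq:transfer} bounds its numerator. We return the best feasible set found.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Extend $\widehat S$ to $V\cup\{o\}$ by ignoring $o$. Take a tree cut attaining $\tau(X^*)$, and let $U_\ell$ be the set of leaves below its edges of depth $\ell$. If $X^*$ separates two leaves, their paths to the root contain numbers of cut edges of different parity. So some $U_\ell$ separates them. By Lemma~\ref{lem:boolean},
\[
 \widehat S(C^*)\le\widehat S(C_0)+\sum_\ell\widehat S(U_\ell).
\]

The subtrees below the edges of one depth are disjoint. Hence the value of $\widehat S$ on the leaves below a set of such edges is a submodular function of that set. Apply (C) at each depth, with the tree weights as costs and $b'$ as budget. This gives a set of leaves $X$ with $\tau(X)\le b'$ and $\widehat S(X)=\Omega(\max_\ell\widehat S(U_\ell))$. By symmetry we may assume $o\notin X$.

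Lemma~\ref{lem:boolean} also gives $\widehat S(X)\le\widehat S(C_0)+\widehat S(C_0\triangle X)$. Therefore one of the feasible sets $C_0$ and $C_0\triangle X$ has denominator $\Omega(\widehat S(C^*)/\log n)$. The bound \eqref{eq:transfer} applies to both.
\end{proof}

\paragraph{Combination with RatioDCA.}
Suppose that $\widehat S(\emptyset)=0$, as required in \cite{BRSH}. The computed set is feasible, so it can serve as the starting point for their descent method. By their quality guarantee, a sufficiently large penalty parameter ensures that the method either stops or returns a better feasible set. With this initialization, RatioDCA inherits the approximation factor of Theorems~\ref{thm:volume} and~\ref{thm:general}.

\paragraph{Other constraints.}
The graph $W$ depends only on $\widehat R$. Thus, for \emph{any} family of feasible sets and \emph{any} non-negative denominator, polynomially many evaluations of $\widehat R$ determine an $\widetilde O(\sqrt n)$-approximate solution. What remains is a problem on an explicit graph. We do not give an efficient algorithm for that problem when a general submodular denominator is combined with volume constraints.

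\section{Optimality of the bounds}\label{sec:opt}

\paragraph{The choice of the square root.}
Theorem~\ref{thm:main} is optimal up to the logarithmic factor, even with unlimited computation. Every other power of a graph cut is polynomially worse.

\begin{proposition}
Let $\theta>0$. Suppose that for every symmetric submodular $F$ on $V$ there is a graph $W$ with $\cut_W^{\theta}\le F\le\rho\,\cut_W^{\theta}$. Then $\rho\ge\max\{(n-1)^{1-\theta},(n/4)^{\theta}\}$.
\end{proposition}
\begin{proof}
Let $F$ be the cut function of a star with unit weights. Each leaf has degree at most $1$ in $W$. So the set of all leaves has $\cut_W\le n-1$, while $F=n-1$ on this set. This gives the first bound.

Now let $F=1$ on all sets other than $\emptyset$ and $V$. Every degree in $W$ is at least $\rho^{-1/\theta}$. Some cut contains at least half of the total weight, so $\frac n4\rho^{-1/\theta}\le1$.
\end{proof}

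\paragraph{The approximation factor.}
Let $R$ be a random set of size $n/2$, and let $\beta=(1+\delta)n/4$ be an integer, where $\delta^2n/\ln n\to\infty$. Svitkina and Fleischer \cite{SF} show that
\begin{align*}
 F_1(S)&=\min\{|S|,\,n/2\}-|S|/2,\\
 F_2(S)&=\min\{|S|,\,n/2,\,\beta+|S\cap R|,\,\beta+|S\setminus R|\}-|S|/2
\end{align*}
are symmetric and submodular, and that polynomially many evaluations distinguish them only with vanishing probability. Every bisection has value $n/4$ under $F_1$, while $F_2(R)=\delta n/4$. Hence no randomized polynomial-time algorithm approximates bisection within $o(\sqrt{n/\log n})$. The same pair gives this lower bound for the unconstrained problem with $\widehat S(C)=|C|\,|\overline C|$.

Theorems~\ref{thm:volume} and~\ref{thm:general} are therefore optimal up to logarithmic factors. In particular, the hard constraints in these theorems increase the best achievable factor by at most a polylogarithmic amount.

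\paragraph{The class of numerators.}
Submodularity alone does not suffice. Directed cut functions are submodular, and it is NP-hard to decide whether a directed graph has a bisection of value zero \cite{FY}. Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:volume} fails for every approximation factor if posimodularity is dropped.

\end{document}
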